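# Algebraic independence of orthogonal scaling functions with compact support and the accuracy limits of wavelet ratio models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet algorithms for block-oriented systems estimate a nonlinearity by a quotient of two expansions, whose denominator models the input density. The paper asks how far the errors of the two expansions can cancel when that density is chosen to suit the nonlinearity. The answer rests on a theorem about any finite set of real, bounded, compactly supported orthonormal dyadic scaling functions. Once the relations expressing reproduction of polynomials are eliminated, the argument and the remaining translates satisfy no polynomial or analytic relation on any subset of the unit interval of positive measure.

For a non-Haar wavelet with $p$ vanishing moments it follows that every quotient of scale $K$ has integrated error at least $c\,2^{-K(p+1)}$, provided that the nonlinearity is $C^{p+1}$, has a nonvanishing derivative, and is not rational of degree less than $p$. For $p\ge2$ and $C^{p+2}$ nonlinearities, an input density depending on the nonlinearity attains this order on short intervals, and on the whole interval if $p=2$. The rate of convergence then improves from $N^{-p/(2p+1)}$ to $N^{-(p+1)/(2p+3)}$. Under Gaussian noise with spectrum bounded away from zero, no input density gives a faster rate for the integrated error.

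**Index Terms**

block-oriented systems, wavelet ratio model, input design, saturation, scaling functions, algebraic independence.

## I. INTRODUCTION

We study the estimation of a static nonlinearity $R$ in a block-oriented system whose i.i.d. input has a density $f$. In the orthogonal series approach [1], one expands $g=Rf$ and $f$ and divides the first expansion by the second. Hasiewicz, Pawlak and Śliwiński [2] carried this out with compactly supported orthogonal wavelets. They bounded the errors of the numerator and the denominator separately. For smooth $R$ and $f$ and a wavelet with $p$ vanishing moments, this gives the rate $N^{-p/(2p+1)}$. They also remarked that the parametric rate calls for exact representation of both $g$ and $f$.

The two errors, however, are produced by the same wavelet and may cancel in the quotient. Moreover, the denominator is at the disposal of whoever chooses the input. This raises the question considered here. *Which smooth nonlinearities can a quotient of wavelet expansions reproduce exactly, and how much can the best input density gain for the others?*

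The question concerns relations between translates of a scaling function other than linear ones with constant coefficients. Linear independence of the translates on the unit interval was proved by Meyer [3] and by Lemarié and Malgouyres [4]. Dobrić, Gundy and Hitczenko [5] extended it to sets of positive measure. Protasov [7] classified the common invariant subspaces of the two matrices [6] which govern the local behaviour of a scaling function.

The translates also trace a self-affine curve. Algebraic sets carrying self-affine sets or measures have been studied for curves and compact surfaces [8], in the plane [9], and for similarities [10]. Self-affinity alone does not exclude algebraic relations, since a parabolic arc is self-affine. We know of no published description of the algebraic relations between wavelet translates.

For real, bounded, compactly supported orthonormal scaling functions other than the Haar function, we obtain the following.

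1. Apart from reproduction of polynomials, the argument and the translates satisfy no polynomial or analytic relation on a set of positive measure in the unit interval. This holds jointly for any finite number of different scaling functions (Theorem 1).
2. A quotient which is not rational on a dyadic cell agrees there only on a null set with any sufficiently smooth function, or with any quotient built from another wavelet (Theorem 2).
3. For a $C^{p+1}$ nonlinearity with nonvanishing derivative which is not rational of degree less than $p$, the integrated approximation order of quotients is at most $p+1$. For $p\ge2$ and $C^{p+2}$ nonlinearities, this order is attained locally by a suitable input density (Theorems 3 and 4). Theorem 5 gives the corresponding statistical rates.

The attainability in item 3 is elementary. It combines the known error expansion of wavelet projections [11] with a cancellation familiar from the bias of the Nadaraya–Watson estimate [12].

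The main work lies in item 1. We find two companion matrices in the group generated by the matrices of [6]. Their quotient differs from the identity by a matrix of rank one, and we exploit this as is done for hypergeometric groups [13]. Algebraic relations are then reduced to linear ones, in the spirit of the Kolchin–Ostrowski theorem [14].

Section II fixes the setting and Section III gives examples. Section IV states the independence theorem, and Section V applies it to the ratio model. The longer proofs occupy Appendices I–IV.

## II. PROBLEM FORMULATION

As in [2], the system is

$$y_k=R(x_k)+\xi_k+z_k ,$$

and $R$ is to be recovered on a compact interval $I$ from $\{(x_k,y_k)\}_{k=1}^N$. We assume the following.

**A1.** The inputs are i.i.d. with finite variance. Their density $f$ is bounded, and is bounded away from zero on $I$. Moreover, $|R(x)|\le C(1+|x|)$.

**A2.** The system noise $\xi_k$ is a finite sum of terms $\sum_{i\ge1}\lambda_i\eta(x_{k-i})$ with $\sum|\lambda_i|<\infty$, $\mathsf E\eta(x_1)=0$ and $\mathsf E\eta^2(x_1)<\infty$. The external noise $z_k$ is a finite sum of outputs of absolutely summable filters driven by zero-mean stationary white noises of finite variance. These white noises and the input are mutually independent.

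**A3.** The scaling function $\varphi$ is real, bounded and compactly supported. Its integer translates are orthonormal, $\int\varphi=1$, and

$$\varphi(x)=\sum_{k=0}^n c_k\varphi(2x-k),\qquad c_0c_n\ne0 . \tag{1}$$

Starting the sum at $k=0$ only fixes an integer shift, and places the support in $[0,n]$. Daubechies wavelets, symmlets and coiflets satisfy A3. Identities between functions are understood almost everywhere, and $c,C$ denote positive constants.

We recall some standard facts [15], [16, Theorem 7.4]. The polynomial $m(z)=\sum c_kz^k$ determines $\varphi$ and satisfies

$$m(1)=2,\qquad |m(z)|^2+|m(-z)|^2=4\quad\text{for }|z|=1. \tag{2}$$

Write

$$m(z)=(1+z)^pq(z),\qquad q(-1)\ne0,\qquad d=\deg q=n-p .$$

Then $p\ge1$ is the number of vanishing moments, denoted $r+1$ in [2]. At $z=\mathrm i$, (2) gives

$$|q(\mathrm i)/q(1)|^2=2^{p-1}, \tag{3}$$

so $d=0$ only for the Haar function. The map $a\mapsto\sum a_k\varphi(x-k)$ is a bijection from polynomial sequences of degree less than $p$ onto polynomials of degree less than $p$.

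Let $V_K$ be the space of all sums $\sum F_k\varphi(2^Kx-k)$. The intervals $[j2^{-K},(j+1)2^{-K})$ are called *cells* of scale $K$. The kernel

$$\Phi_K(x,y)=2^K\sum_k\varphi(2^Kx-k)\varphi(2^Ky-k)$$

is bounded by $C2^K$, vanishes for $|x-y|>n2^{-K}$, and reproduces polynomials of degree less than $p$. The model of [2] is $\hat R(x;K)=\hat g(x;K)/\hat f(x;K)$, where

$$\hat g(x;K)=\frac1N\sum_{k=1}^Ny_k\Phi_K(x,x_k),\qquad \hat f(x;K)=\frac1N\sum_{k=1}^N\Phi_K(x,x_k).$$

The expectations of these estimates are $g(x;K)=\int\Phi_K(x,y)g(y)\,dy$ and $f(x;K)=\int\Phi_K(x,y)f(y)\,dy$. Uniformly on $I$,

$$\operatorname{var}\hat g(x;K)+\operatorname{var}\hat f(x;K)\le C2^K/N \tag{4}$$

by [2, (55), (60), (61)]. We put $R(x;K)=g(x;K)/f(x;K)$.

Both $R(x;K)$ and $\hat R(x;K)$ are quotients of elements of $V_K$. Where a denominator vanishes the model is undefined, and its error is counted as infinite. Whatever the input, the integrated error is therefore at least

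$$E_K(R)=\inf\Big\{\int_I|R-G/F|\,dx:\ F,G\in V_K,\ F\ne0\text{ a.e. on }I\Big\}. \tag{5}$$

Our aim is to find the order of $E_K(R)$. We denote by $\mathcal R_p$ the set of quotients of two polynomials of degree less than $p$.

## III. EXAMPLES

*Haar model.* Every quotient is constant on cells. If $R'$ is continuous and does not vanish, then $E_K(R)$ is of order $2^{-K}$, and division gains nothing.

*Rational characteristic.* Let $R(x)=x/(1+x)$ and $f(x)\propto1+x$ near $I=[0,1]$. For $p\ge2$ and large $K$, both $g$ and $f$ are reproduced on $I$, so $R(x;K)=R(x)$. In the same way, every member of $\mathcal R_p$ without poles on $I$ is modelled exactly under a suitable input.

*Daubechies function with $p=2$.* Here $n=3$ and $d=1$. On $[0,1)$, reproduction of $1$ and $x$ gives

$$\varphi(x+1)=x+\tfrac{1+\sqrt3}2-2\varphi(x),\qquad \varphi(x+2)=-x+\tfrac{1-\sqrt3}2+\varphi(x).$$

On a cell, every quotient is thus a rational expression in the local variable $t$ and in $\varphi(t)$. Whether it can be smooth depends on the relations between these two quantities.

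## IV. RELATIONS BETWEEN TRANSLATES

The elimination in the last example is always possible. A polynomial sequence of degree less than $p$ is determined by $p$ of its values, and these can be arbitrary. Hence on a cell, in the variable $t=2^Kx-j\in[0,1)$, each $F\in V_K$ takes the form

$$F=F^0(t)+b\cdot u(t),\qquad u(t)=(\varphi(t),\varphi(t+1),\dots,\varphi(t+d-1)), \tag{6}$$

where $F^0$ is a polynomial of degree less than $p$ and $b\in\mathbb R^d$. We show that no further elimination is possible, even with the help of other wavelets.

**Theorem 1:** Let $\varphi_1,\dots,\varphi_s$ be distinct non-Haar functions satisfying A3, with corresponding numbers $d_1,\dots,d_s$. Put $D=\sum d_i$ and

$$v(x)=\Big(x,\ \big(\varphi_i(x+k)\big)_{1\le i\le s,\ 0\le k<d_i}\Big)\in\mathbb R^{1+D},\qquad 0\le x<1 .$$

For a real function $H$ on an open set $\Omega\subset\mathbb R^{1+D}$, let $Z(H)=\{x: v(x)\in\Omega,\ H(v(x))=0\}$.

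(i) There is an integer $\nu$, depending only on $\varphi_1,\dots,\varphi_s$, such that every $H\in C^\nu(\Omega)$ satisfies $\nabla H(v(x))=0$ for almost all $x\in Z(H)$.

(ii) If $\Omega$ is connected and $H\not\equiv0$ is real analytic, then $Z(H)$ has measure zero. In particular, the components of $v$ are algebraically independent on every subset of $[0,1)$ of positive measure.

*Proof:* Part (i) is proved in Appendices I–III. For (ii), apply (i) successively to $H$ and to its partial derivatives. For almost every $x\in Z(H)$, all derivatives of $H$ vanish at $v(x)$. One such point forces $H\equiv0$. ■

*Remark 1:* Part (i) says that the curve $v$ spends zero time in any $C^\nu$ hypersurface. The number $\nu$ must exceed the smoothness of the scaling functions, because the first two components of $v$ lie on the graph of $\varphi_1$. Linear independence on sets of positive measure [5] corresponds to $s=1$ and $H$ of the form (6).

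*Remark 2:* The function $\sum_k\varphi(x-k)^2$ governs the variance of wavelet estimates [17], and is constant in the Haar case. In every other case it is, by (6), a polynomial in $(x,u(x))$ of degree exactly two in $u$. It therefore takes each value only on a null set.

## V. CONVERGENCE ANALYSIS

Throughout this section $\varphi$ satisfies A3 and is not the Haar function.

### A. Exact models

**Theorem 2:** Let $F,G\in V_K$, and let $Q$ be a cell of scale $K$ on which $F$ does not vanish identically. Then $F\ne0$ a.e. on $Q$. Suppose that, on a subset of $Q$ of positive measure, $G/F$ coincides with either

(i) a function of class $C^\nu$ in the interior of $Q$, where $\nu$ is given by Theorem 1 for $\varphi$, or

(ii) a quotient $\tilde G/\tilde F$ of scale $K$ built from another function $\tilde\varphi$ satisfying A3.

Then $G/F$ coincides with a member of $\mathcal R_p$ on all of $Q$.

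*Proof:* Write $F=F^0+b\cdot u$ and $G=G^0+a\cdot u$ as in (6). The first assertion follows from Theorem 1(ii).

In case (i), call the smooth function $R(t)$ and apply Theorem 1(i) to

$$H(t,u)=G^0(t)+a\cdot u-R(t)\big(F^0(t)+b\cdot u\big).$$

The gradient in $u$ gives $a=R(t)b$ for almost all $t$ in the set of coincidence. If $b=0$ then $a=0$, and $G/F=G^0/F^0$. If $b\ne0$ then $a=\lambda b$ for a constant $\lambda$, and $R=\lambda$ a.e. on that set. The polynomial $G-\lambda F=G^0-\lambda F^0$ then vanishes on a set of positive measure, so $G/F=\lambda$ on $Q$.

In case (ii) we may assume that $\tilde\varphi$ is not the Haar function, since constants fall under (i). By Theorem 1(ii), $G\tilde F=\tilde GF$ as polynomials in $(t,u,\tilde u)$. Substitute for $\tilde u$ a constant vector at which $\tilde F$ is a nonzero polynomial in $t$. This gives $G=R(t)F$ with $R$ rational. Hence $a=R(t)b$, and we conclude as before. ■

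In particular, let $R$ be analytic near $I$ and not in $\mathcal R_p$. Then, for every scale and every input density, $R(x;K)\ne R(x)$ at almost all points of $I$ where $R(x;K)$ is defined.

### B. Approximation error

**Theorem 3:** Let $R\in C^{p+1}(I)$, let $R'$ have no zero on $I$, and suppose that $R$ does not coincide on $I$ with a member of $\mathcal R_p$.

(i) There is $c>0$ such that $E_K(R)\ge c\,2^{-K(p+1)}$ for all $K\ge0$.

(ii) Suppose also that $R$ has no zero on $I$. If the denominators in (5) are built from a different non-Haar scaling function satisfying A3 with the same $p$, then the infimum is at least $c\,2^{-Kp}$.

*Proof:* See Appendix IV. ■

No positivity or regularity of the denominator is required in Theorem 3. We now identify the smooth densities which attain the order in (i). Put

$$\Lambda=(Rf)^{(p)}-Rf^{(p)}=\sum_{j=1}^p\binom pjR^{(j)}f^{(p-j)},\qquad \omega(x)=\int\Phi_0(x,y)(y-x)^p\,dy .$$

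**Theorem 4:** Let $R$ and $f$ be of class $C^{p+1}$ near $I$, with $f>0$ on $I$. Then, uniformly on $I$ as $K\to\infty$,

$$R(x;K)-R(x)=2^{-Kp}\,\frac{\omega(2^Kx)\Lambda(x)}{p!\,f(x)}+O\big(2^{-K(p+1)}\big). \tag{7}$$

The integrated error is $O(2^{-K(p+1)})$ if $\Lambda=0$ on $I$, and is of exact order $2^{-Kp}$ otherwise.

*Proof:* We have

$$g(x;K)-R(x)f(x;K)=\int\Phi_K(x,y)\,[R(y)-R(x)]f(y)\,dy .$$

Expand $[R(y)-R(x)]f(y)$ in powers of $y-x$. The terms of degree less than $p$ form a polynomial which the kernel reproduces and which vanishes at $y=x$. The term of degree $p$ is $\Lambda(x)(y-x)^p/p!$, and the remainder contributes $O(2^{-K(p+1)})$. Dividing by $f(x;K)=f(x)+O(2^{-K})$ gives (7).

The function $\omega$ is bounded and has period one. On $[0,1)$ it is a function of the form (6) minus $x^p$, so it is nonzero by Theorem 1. Finally, by periodicity, $\int_I|\omega(2^Kx)\Lambda/f|\,dx$ tends to $\int_0^1|\omega|\cdot\int_I|\Lambda/f|$. ■

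Let $p\ge2$, $R\in C^{p+2}$ and $R'\ne0$. Then $\Lambda=0$ is a nonsingular linear differential equation of order $p-1$ for $f$, and its solutions are of class $C^{p+1}$. A solution equal to one at a given point is positive nearby. Restricted to a compact neighbourhood and normalized, it is an admissible density. Thus the order in Theorem 3(i) is attained on a sufficiently short interval around each point.

For $p=2$ the equation is $2R'f'+R''f=0$, and

$$f\propto|R'|^{-1/2}$$

is a positive solution near the whole of $I$.

*Example:* One test nonlinearity in [2] is $R(x)=(x-1/2)^{1/3}$. Let $I\subset(1/2,\infty)$, let $p$ be even, and take $f\propto(x-1/2)^\beta$ near $I$, with $\beta=(3p-4)/6$. Then $\beta+1/3=p-1-\beta$. The product $\beta(\beta-1)\cdots(\beta-p+1)$ is unchanged when $\beta$ is replaced by $p-1-\beta$, so $\Lambda=0$.

### C. Rate of convergence

**Theorem 5:** Let A1–A3 hold, and put $r_N=N^{-(p+1)/(2p+3)}$.

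(i) Let $R$ and $f$ be as in Theorem 4, with $\Lambda=0$ on $I$, and let $K=\lfloor(\log_2N)/(2p+3)\rfloor$. Then $\hat R(x;K)-R(x)=O(r_N)$ in probability for almost every $x\in I$, and $\int_I|\hat R-R|\,dx=O(r_N)$ in probability.

(ii) Let $R$ be as in Theorem 3(i), and let $\{z_k\}$ be Gaussian with spectral density bounded away from zero. For each $\theta\in(0,1)$ there is $c>0$ such that, for all $N\ge1$, all $K\ge0$ and all input densities,

$$\mathsf P\Big\{\int_I|\hat R(x;K)-R(x)|\,dx\ge c\,r_N\Big\}\ge1-\theta .$$

*Proof:* (i) On $I$, the difference $\hat f(\cdot\,;K)-f(\cdot\,;K)$ involves $O(2^K)$ coefficients in the basis $2^{K/2}\varphi(2^Kx-k)$. Each has mean zero and variance $O(1/N)$. Hence

$$\mathsf E\sup_I|\hat f(x;K)-f(x;K)|^2\le C4^K/N\to0,$$

and $\hat f\ge\frac12\min_If$ on $I$ with probability tending to one. By (4) and the proof of Theorem 4,

$$\mathsf E(\hat g-R\hat f)^2\le C\big(2^{-2K(p+1)}+2^K/N\big)\le Cr_N^2$$

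uniformly on $I$. Both claims follow from $\hat R-R=(\hat g-R\hat f)/\hat f$ and Markov's inequality.

(ii) If $2^K\le N^{1/(2p+3)}$, Theorem 3(i) gives the bound for every realization. Otherwise, condition on the whole input sequence. We may assume that $\hat f\ne0$ a.e. on $I$.

Then $\hat R(x;K)=\sum_kw_k(x)y_k$ with $\sum_kw_k(x)=1$. At most $L(x)=\#\{k\le N:|x_k-x|\le n2^{-K}\}$ weights are nonzero, so $\sum_k w_k^2\ge1/L(x)$. Thus $\hat R(x;K)$ is conditionally Gaussian with variance at least $\sigma^2/L(x)$, where $\sigma>0$ depends only on the noise spectrum.

Since $\int L\,dx\le2n2^{-K}N$, this variance is at least

$$\sigma_*^2=\sigma^2|I|\,2^K/(4nN)\ge c\,r_N^2$$

on a set $I'\subset I$ with $|I'|\ge|I|/2$. At each point of $I'$, the absolute error is at most $\theta\sigma_*/2$ with conditional probability at most $\theta/2$. By Markov's inequality, the probability that this occurs on more than half of $I'$ is at most $\theta$. Outside that event, the integrated error is at least $\theta\sigma_*|I|/8$. ■

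*Remark 3:* The density in Theorem 5(i) depends on the unknown $R$. The theorem describes what the most favourable input can do, and does not supply a data-driven design. The lower bounds concern the integrated error, not the error at a single prescribed point.

## VI. CONCLUSIONS

For scaling functions satisfying A3, reproduction of polynomials accounts for all algebraic and analytic relations between the argument and the translates on a cell. This holds within one wavelet family and across families.

It also limits the cancellation of errors in the ratio model. For a non-Haar wavelet and a smooth characteristic outside $\mathcal R_p$ with nonvanishing derivative, the choice of input density is worth at most one vanishing moment in the integrated error. When $p\ge2$ this gain is realized locally, by the positive solutions of $(Rf)^{(p)}=Rf^{(p)}$.

## APPENDIX I
## THE GROUP OF A SCALING FUNCTION

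Fix a non-Haar $\varphi$ satisfying A3.

**1. Windows.** Let $W=\mathbb R^n$, with coordinates indexed by $1-n,\dots,0$. A vector $w\in W$ *represents* the function $\sum w_k\varphi(x-k)$ on $[0,1)$. The windows of a two-sided sequence $a$ are $[a]_j=(a_{j+1-n},\dots,a_j)\in W$.

Let $\Pi\subset W$ consist of the windows of polynomial sequences of degree less than $p$. We identify these vectors with the polynomials they represent. Put $\bar W=W/\Pi$, so that $\dim\bar W=d\ge1$, and let $e=(0,\dots,0,1)$.

**2. Two companion matrices.** Define $(Sa)_j=\sum_kc_{j-2k}a_k$. In terms of generating series, $(Sa)(z)=m(z)a(z^2)$. By (1),

$$\sum_ka_k\varphi(x/2-k)=\sum_j(Sa)_j\varphi(x-j). \tag{8}$$

The window $[Sa]_0$ depends only on $[a]_0$. Hence there is a matrix $A$ with $[Sa]_0=A[a]_0$, and by translation $[Sa]_2=A[a]_1$.

Define a polynomial $\mu$ by $\mu(z^2)=m(z)m(-z)$. The equations $\mu(z)a(z)=0$ and $m(-z)b(z)=0$ are recurrences of order $n$ with nonzero extreme coefficients. Every window therefore extends uniquely to a two-sided solution of either one. Let $B$ and $T$, respectively, be the invertible companion matrices which advance the windows of these solutions by one step.

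If $\mu(z)a(z)=0$, then $b=Sa$ satisfies $m(-z)b(z)=\mu(z^2)a(z^2)=0$. Consequently $[b]_1=TA[a]_0$, and computing $[b]_2$ in two ways gives

$$AB=T^2A. \tag{9}$$

If $A[a]_0=0$ then $b=0$, and $a=0$ by (8) and orthonormality. Thus $A$ is invertible. By (8), if $w$ represents $F(x)$, then

$$Aw\ \text{ represents }F(x/2),\qquad TAw\ \text{ represents }F((x+1)/2). \tag{10}$$

The vectors $e,Te,\dots,T^{n-1}e$ span $W$, and the range of $B-T$ lies in $\mathbb Re$. The characteristic polynomial of $T$ is

$$\lambda^nm(-1/\lambda)/c_0=(\lambda-1)^p\cdot\lambda^dq(-1/\lambda)/q(0). \tag{11}$$

Since $(1-z)^p$ divides $m(-z)$, the matrix $T$ preserves $\Pi$ and acts there by $\pi(x)\mapsto\pi(x+1)$. By (11), $\Pi$ is the whole generalized eigenspace of $T$ for the eigenvalue $1$. By (8), $A$ preserves $\Pi$ and acts there by $\pi(x)\mapsto\pi(x/2)$.

**3. The group.** Let $\Gamma$ be the free group on two letters $\alpha,\tau$. It acts on $W$ through $A,T$, and on $\mathbb R[x]$ through $\pi(x)\mapsto\pi(x/2)$ and $\pi(x)\mapsto\pi(x+1)$. The two actions agree on $\Pi$.

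Let $\Delta$ be the normal subgroup of elements acting trivially on $\mathbb R[x]$. It contains $\rho=\alpha^{-1}\tau^2\alpha\tau^{-1}$. By (9), $\rho$ acts on $W$ as $BT^{-1}$, so

$$\rho w=w+\ell(w)e \tag{12}$$

for a linear functional $\ell$ which vanishes on $\Pi$.

A finite-dimensional representation (module) is *simple* if it is nonzero and has no proper nonzero submodule. Its *socle* is the sum of its simple submodules, and it is *semisimple* if it equals its socle. We use three facts.

- Submodules, quotients and duals of semisimple modules are semisimple. Every submodule of a semisimple module has an invariant complement.
- The $\Delta$-socle of a $\Gamma$-module is $\Gamma$-invariant, because $\Gamma$ permutes the simple $\Delta$-submodules (Clifford's argument).
- For any group and any field of characteristic zero, the tensor product of finite-dimensional semisimple modules is semisimple (Chevalley [18, p. 88]).

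The simplicity assertion in the next lemma is contained in the classification of [7]. We give a short proof from (12).

**Lemma 6:** The functional $\ell$ is nonzero, and $\bar W$ is a simple $\Gamma$-module. Hence $\bar W$ is a semisimple $\Delta$-module.

*Proof:* Let $U\supset\Pi$ be a $\Gamma$-invariant subspace of $W$. We first show that $\ell|_U=0$ implies $U=\Pi$.

In that case $B=T$ on $U$, so by (9) the restriction $T|_U$ is similar to its square. Squaring therefore permutes its eigenvalues. Each eigenvalue $\zeta$ lies on a cycle $\zeta,\zeta^2,\dots,\zeta^{2^L}=\zeta$ of eigenvalues of modulus one. By (11) and (2), every $\lambda$ on the cycle satisfies $m(-1/\lambda)=0$ and $|m(1/\lambda)|=2$.

We exclude $\zeta\ne1$; this is Cohen's condition [15, Section 6.3]. Put $X_\lambda(x)=\sum\lambda^k\varphi(x-k)$. The operator $S$ maps the sequence $(\lambda^{2k})$ to the sequence with entries $\frac12m(1/\lambda)\lambda^j+\frac12m(-1/\lambda)(-\lambda)^j$. Hence $X_{\lambda^2}(x)=\frac12m(1/\lambda)X_\lambda(2x)$ on the cycle, and so $X_\zeta(x)=\chi X_\zeta(2^Lx)$ with $|\chi|=1$.

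If $\zeta\ne1$, the relation $X_\zeta(x+1)=\zeta X_\zeta(x)$ shows that $X_\zeta$ has a bounded primitive. Then

$$\int_0^xX_\zeta=(\chi2^{-L})^j\int_0^{2^{Lj}x}X_\zeta\to0\quad\text{as }j\to\infty .$$

Thus $X_\zeta=0$, contrary to orthonormality. The only eigenvalue of $T|_U$ is therefore $1$, and $U=\Pi$.

Taking $U=W$ shows that $\ell\ne0$. If $U\ne\Pi$, then $\ell|_U\ne0$, so $e\in U$ by (12). Then $U$ contains every $T^je$, and $U=W$. Finally, the $\Delta$-socle of $\bar W$ is nonzero and $\Gamma$-invariant, so it is all of $\bar W$. ■

**Lemma 7:** The $\Delta$-socle of $W$ contains none of the vectors $\gamma e$, $\gamma\in\Gamma$.

*Proof:* Otherwise the socle, being $\Gamma$-invariant, contains every $T^je$, and $W$ is semisimple. Let $W'$ be a $\Delta$-invariant complement of $\Pi$. Since $\Delta$ acts trivially on $\Pi$, we have $(\delta-1)W\subset W'$ for all $\delta\in\Delta$.

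Taking $\delta=\tau^j\rho\tau^{-j}$ and using (12) with $\ell\ne0$, we get $T^je\in W'$ for all $j$. Hence $W'=W$, which contradicts $p\ge1$. ■

**Lemma 8:** Let $\varphi_1\ne\varphi_2$ be non-Haar functions satisfying A3. Then $\bar W_1$ and $\bar W_2$ have no isomorphic simple $\Delta$-submodules.

*Proof:* Suppose they do, and number the functions so that $d_1\le d_2$. By semisimplicity, the space $\mathcal H$ of $\Delta$-equivariant maps $\bar W_1\otimes\mathbb C\to\bar W_2\otimes\mathbb C$ is nonzero.

The group $\Gamma$ acts on $\mathcal H$ by $\Theta\mapsto\gamma\Theta\gamma^{-1}$, and $\Delta$ acts trivially. Since $\rho\in\Delta$, the action of $\tau$ on $\mathcal H$ is similar to its square. If $\zeta$ is one of its eigenvalues, then so is $\zeta^2$.

Let $\Theta\ne0$ be an eigenvector for $\zeta$. Working in the quotients, we have $T_2\Theta=\zeta\Theta T_1$. Since $\Theta$ commutes with $\rho$, (12) gives $\ell_1(w)\Theta e_1=\ell_2(\Theta w)e_2$ for all $w$. Thus $\Theta e_1=\chi e_2$ for a scalar $\chi$, and

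$$\Theta T_1^je_1=\chi\zeta^{-j}T_2^je_2\quad\text{for all }j .$$

The vectors $T_i^je_i$ span $\bar W_i$. Hence $\chi\ne0$ and $\Theta$ is onto, and it is bijective because $d_1\le d_2$.

So $T_2$ is similar to $\zeta T_1$ on the quotients. The same argument applies to $\zeta^2$, so $\zeta T_1$ is similar to $\zeta^2T_1$. Dividing by $\zeta$, we see that $T_1$ is similar to $\zeta T_1$, and therefore to $T_2$.

By (11), $q_1$ and $q_2$ are proportional. Then (3) gives $p_1=p_2$, and $m(1)=2$ gives $m_1=m_2$. This contradicts $\varphi_1\ne\varphi_2$. ■

## APPENDIX II
## POLYNOMIAL RELATIONS

Let $\varphi_1,\dots,\varphi_s$ be as in Theorem 1. Let $\mathcal A=\mathbb R[x,u]$ be the polynomial ring in $x$ and the $D$ indeterminates $u_{ik}$. For $P\in\mathcal A$, write $P[x]=P(v(x))$.

As noted before (6), $W_i$ is the direct sum of $\Pi_i$ and the span of the unit vectors representing $\varphi_i(x+k)$, $0\le k<d_i$. We regard $W_i$ as a subspace of $\mathcal A$, identifying $\Pi_i$ with polynomials in $x$ and these unit vectors with the $u_{ik}$.

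The actions of $\Gamma$ on $\mathbb R[x]$ and on $W_i$ agree on $\Pi_i$. They therefore extend to an action on $\mathcal A$ by ring automorphisms. An element $\gamma$ acts by a substitution

$$(x,u)\mapsto\big(\gamma x,\ L_\gamma u+t_\gamma(x)\big), \tag{13}$$

where $\gamma x$ is an affine function of $x$, $L_\gamma$ is a constant invertible matrix, and $t_\gamma$ is a vector of polynomials. By (10),

$$(\alpha P)[x]=P[x/2],\qquad(\tau\alpha P)[x]=P[(x+1)/2]. \tag{14}$$

Put $\mathcal A_1=\operatorname{span}\{1,x\}+\sum W_i$, and let $\mathcal A_k$ be the span of all products of $k$ elements of $\mathcal A_1$. The space $\mathcal A_k$ is finite-dimensional and $\Gamma$-invariant, and contains all polynomials of degree at most $k$.

**Lemma 9:** Every finite-dimensional simple $\Delta$-submodule of $\mathcal A$ lies in $\mathbb R[x]$.

*Proof:* Suppose that $Y$ is such a submodule and that the largest degree in $u$ of its elements is $k\ge1$.

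*Step 1: Reduction to degree one.* Let $\mathcal D$ be the real span of the operators $\partial/\partial u_{ik}$. By (13) and the chain rule, $\Delta$ acts on $\mathcal D$ by $\partial\mapsto\delta\partial\delta^{-1}$. The invariant pairing $(\partial,w)\mapsto\partial w$ identifies $\mathcal D$ with the dual of $\bigoplus\bar W_i$. By Lemma 6, $\mathcal D$ is semisimple. The map

$$\mathcal D^{\otimes(k-1)}\otimes Y\to\mathcal A,\qquad\partial_1\otimes\dots\otimes\partial_{k-1}\otimes P\mapsto\partial_1\cdots\partial_{k-1}P,$$

is $\Delta$-equivariant, so its image is semisimple by Chevalley's theorem.

All elements of the image have degree at most one in $u$, and some have degree exactly one. Replacing $Y$ by a simple summand of the image which is not contained in $\mathbb R[x]$, we may assume that $k=1$.

*Step 2: Reduction to one scaling function.* Modulo $\mathbb R[x]$, the polynomials of degree at most one in $u$ form the $\Delta$-module $\bigoplus_{i}\bigoplus_{j\ge0}x^j\bar W_i$. Each component map $Y\to\bar W_i$ is zero or injective. By Lemma 8, nonzero components occur for only one index $i$. We drop this index, so that $Y\subset\sum_jx^jW$.

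*Step 3: Contradiction.* Take $P=\sum_jx^jw_j\in Y$ outside $\mathbb R[x]$, with $w_j\in W$. Some $w_j$ is not in $\Pi$.

The common kernel of the functionals $\ell\circ\gamma^{-1}$, $\gamma\in\Gamma$, is a proper $\Gamma$-invariant subspace of $W$ containing $\Pi$. By Lemma 6 it equals $\Pi$. Hence there is $\gamma$ for which the polynomial $\pi(x)=\sum_j\ell(\gamma^{-1}w_j)x^j$ is nonzero.

The element $\delta=\gamma\rho\gamma^{-1}$ belongs to $\Delta$ and so fixes $x$. By (12),

$$\delta P-P=\pi(x)\cdot\gamma e\in Y .$$

Multiplication by $\pi$ is injective and commutes with $\Delta$. Thus $\{w\in W:\pi w\in Y\}$ is isomorphic to a nonzero submodule of $Y$, and is therefore simple. It contains $\gamma e$, contrary to Lemma 7. ■

**Lemma 10:** If $P\in\mathcal A$ and $P[x]=0$ a.e. on $[0,1)$, then $P=0$.

*Proof:* Let $\mathcal I_k$ be the space of such $P$ in $\mathcal A_k$. By (14), $\alpha$ and $\tau\alpha$ map $\mathcal I_k$ into itself. They are injective, so they map it onto itself. These two elements generate $\Gamma$, and hence $\mathcal I_k$ is $\Gamma$-invariant.

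If $\mathcal I_k\ne0$, it contains a simple $\Delta$-submodule. By Lemma 9 it then contains a nonzero polynomial in $x$ alone. Such a polynomial cannot vanish almost everywhere. ■

## APPENDIX III
## SMOOTH RELATIONS

We prove Theorem 1(i) by magnifying the curve $v$ near a point of $Z(H)$.

Let $\Psi_0,\Psi_1$ be the substitutions (13) for $\alpha$ and $\tau\alpha$. For a cell $J\subset[0,1)$ of scale $j$, let $\sigma_J$ be the increasing affine map of $[0,1)$ onto $J$. By (14), there is a composition $\Psi_J$ of $j$ maps from $\{\Psi_0,\Psi_1\}$ such that

$$\Psi_J(v(t))=v(\sigma_Jt)\quad\text{a.e.} \tag{15}$$

The map $P\mapsto P\circ\Psi_J$ preserves each $\mathcal A_k$. Let $J_j(x)$ be the cell of scale $j$ containing $x$.

**1. A lower bound for the contraction.** The Jacobians of $\Psi_0,\Psi_1$ depend only on $x$, and are block triangular with constant invertible diagonal blocks. Both maps preserve the strip $0\le x\le1$. Hence there is $\kappa\in(0,1)$ such that, on this strip,

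$$\|(D\Psi_J)^{-1}\|\le\kappa^{-j}. \tag{16}$$

**2. An upper bound for the oscillation.** Let $\mathcal E_j$ denote averaging over cells of scale $j$, and regard elements of $\mathcal A_1$ as functions in $L^2[0,1]$. We have $\|F-\mathcal E_jF\|_2\to0$ for each $F$, and $\mathcal A_1$ is finite-dimensional. So there is $j_0$ with

$$\|F-\mathcal E_{j_0}F\|_2^2\le\tfrac12\|F-\mathcal E_0F\|_2^2\quad\text{for all }F\in\mathcal A_1 .$$

Apply this to each $F\circ\sigma_J$, which belongs to $\mathcal A_1$ by (15), and sum over the cells $J$ of scale $j$. This gives $\|F-\mathcal E_{j+j_0}F\|_2^2\le\frac12\|F-\mathcal E_jF\|_2^2$. Consequently, for some $\theta_0\in(0,1)$,

$$\int_0^12^j\int_{J_j(x)}|v(y)-v(x)|^2\,dy\,dx=2\|v-\mathcal E_jv\|_2^2\le C\theta_0^{2j}.$$

Fix $\theta\in(\theta_0,1)$. Multiply by $\theta^{-2j}$, sum over $j$, and use Chebyshev's inequality. For almost every $x$ we obtain

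$$2^j\big|\{y\in J_j(x):|v(y)-v(x)|>\theta^j\}\big|\to0 . \tag{17}$$

**3. Magnification.** Choose $\nu\ge1$ with $\theta^\nu\le\kappa$, and let $H\in C^\nu(\Omega)$. Almost every $x\in Z(H)$ has the following three properties, where $J_j=J_j(x)$:

- relation (17) holds;
- $2^j|Z(H)\cap J_j|\to1$;
- for every $j$, identity (15) holds for $J_j$ at $t_j=\sigma_{J_j}^{-1}x$.

Fix such an $x$ and suppose that $\nabla H(v(x))\ne0$. Let $P\in\mathcal A_\nu$ be the Taylor polynomial of $H$ of order $\nu$ at $v(x)$, and put $P_j=P\circ\Psi_{J_j}\in\mathcal A_\nu$.

If $y\in Z(H)$ and $|v(y)-v(x)|\le\theta^j$, Taylor's formula gives $P(v(y))=o(\theta^{j\nu})=o(\kappa^j)$, uniformly in $y$. The proportion of such points in $J_j$ tends to one. By (15), $\kappa^{-j}P_j[\,\cdot\,]\to0$ in measure on $[0,1)$.

On the other hand, the chain rule and (16) give

$$|\nabla P_j(v(t_j))|\ge\kappa^j|\nabla H(v(x))| .$$

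The points $v(t_j)$ are bounded, so $\|P_j\|\ge c\kappa^j$ for a fixed norm on $\mathcal A_\nu$.

A subsequence of $P_j/\|P_j\|$ therefore converges to a polynomial $P_\infty$ of norm one with $P_\infty[t]=0$ a.e. This contradicts Lemma 10. ■

## APPENDIX IV
## LOWER BOUND FOR THE APPROXIMATION ERROR

We first prove Theorem 3(i). Put $h=2^{-K}$. The spaces $V_K$ increase, so $E_K(R)$ is nonincreasing, and it suffices to treat large $K$. Suppose, to the contrary, that along a sequence of scales there are $F,G\in V_K$ with $\int_I|R-G/F|=o(h^{p+1})$.

**1. Normalization.** Let $Q_j=[jh,(j+1)h)$, $j_1\le j\le j_2$, be the cells contained in $I$, and let $I_K$ be their union. Write $F=\sum F_k\varphi(x/h-k)$, and similarly for $G$. The indices relevant on $I_K$ are $j_1+1-n\le k\le j_2$.

Scale $F$ and $G$ together so that $\max|F_k|=1$ over these indices. Then $|F|\le C$ on $I_K$, and the numbers $\varepsilon_j=h^{-1}\int_{Q_j}|G-RF|$ satisfy $\sum_j\varepsilon_j=o(h^p)$.

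**2. Comparison of coefficients.** On $Q_j$ write $F=F_j^0(t)+b_j\cdot u(t)$ and $G=G_j^0(t)+a_j\cdot u(t)$, as in (6). Let

$$R_j(t)=R(jh)+hR'(jh)\,t+\cdots$$

be the Taylor polynomial of order $p+1$ of $t\mapsto R((j+t)h)$. Its remainder on $[0,1)$ is $o(h^{p+1})$, uniformly in $j$. The polynomials

$$P_j(t,u)=G_j^0(t)-R_j(t)F_j^0(t)+\big(a_j-R_j(t)b_j\big)\cdot u$$

lie in a finite-dimensional subspace of $\mathcal A$ which does not depend on $K$ or $j$. By Lemma 10, $\int_0^1|P[t]|\,dt$ is a norm on that subspace. Hence every coefficient of $P_j$ is bounded by $C\eta_j$, where $\eta_j=\varepsilon_j+o(h^{p+1})$ and $\sum_j\eta_j=o(h^p)$.

The coefficients of $tu$ and of $u$ give

$$h\,|R'(jh)|\,|b_j|\le C\eta_j,\qquad|a_j-R(jh)b_j|\le C\eta_j .$$

Since $|R'|$ is bounded away from zero,

$$\sum_j\big(|a_j|+|b_j|\big)=o(h^{p-1}). \tag{18}$$

**3. Passage to polynomials.** Let $\nabla^pF_k$ denote the $p$th backward difference. For $j+1-d\le k\le j$, it is a linear functional of the $j$th window of $(F_k)$ which vanishes on $\Pi$. It is therefore bounded by $C|b_j|$.

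As $d\ge1$, these ranges cover all $p$th differences of the relevant part of the sequence. By (18), $\sum_k|\nabla^pF_k|=o(h^{p-1})$.

Let $(F_k^*)$ be the polynomial sequence of degree less than $p$ which agrees with $(F_k)$ at the first $p$ relevant indices. There are $O(1/h)$ relevant indices, so summing $p$ times gives

$$|F_k-F_k^*|\le\sum_{l=j_1+1-d}^{k}\binom{k-l+p-1}{p-1}|\nabla^pF_l|=o(1),$$

uniformly over them. The same argument applies to $G$. Thus $F$ and $G$ differ on $I_K$ by $o(1)$, uniformly, from polynomials $F^*$ and $G^*$ of degree less than $p$.

**4. The limit.** The polynomials $F^*$ are bounded on $I_K$, and $\int_{I_K}|G^*-RF^*|\to0$. Along a subsequence, $F^*\to F_\infty$ and $G^*\to G_\infty$, where the limits are polynomials of degree less than $p$ with $G_\infty=RF_\infty$ on $I$.

By orthonormality, $F_k^*=\int F^*(h(y+k))\varphi(y)\,dy$. Since $\max|F_k^*|\to1$ over the relevant indices, $F_\infty\ne0$. Hence $R$ coincides on $I$ with a member of $\mathcal R_p$, a contradiction. This proves (i).

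For (ii), suppose that the error is $o(h^p)$ along a sequence of scales, so that $\sum_j\eta_j=o(h^{p-1})$. The denominator now has the form $F_j^0+b_j\cdot\tilde u$, and Lemma 10 is applied with $s=2$. The coefficients of $u$ and $\tilde u$ in $P_j$ are $a_j$ and $-R(jh)b_j$. Since $|R|$ is bounded away from zero, (18) holds again. Steps 3 and 4 then apply, with each of $F$ and $G$ expanded in its own scaling function. ■
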